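# Risk-Sensitive Dispatch over All Line Outages: Scenario Screening, Pricing, and a Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study risk-sensitive security-constrained economic dispatch (R-SCED) on a DC network whose $\ell$ lines fail independently, so that all $2^\ell$ outage sets are scenarios. Recourse consists of reserve deployment, load shed and penalized nodal slack. Let $U$ be the slack penalty times the sum of generation capacity and demand. On networks of treewidth $w$, we give a randomized algorithm that finds a dispatch within $\varepsilon U$ of the optimum in time $(\ell/\varepsilon)^{O(w)}$ times a polynomial in the input length. This holds for all positive reactances and ratings and for every CVaR level $\alpha$, even when $1-\alpha$ is exponentially small. The dispatch is cleared on $O(\varepsilon^{-2})$ selected scenarios. Its ex-ante prices are exactly revenue adequate and leave no lost opportunity cost. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a minor-closed family of networks admits such a polynomial-time scheme if and only if its treewidth is bounded. Under the randomized strong exponential time hypothesis, the $1/(1-\alpha)$ cost of Monte Carlo screening has the optimal exponent even on planar networks.

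## I. Introduction

A system operator (SO) commits to generation and reserves before knowing which lines will be available. Corrective security-constrained dispatch [2] plans a response to each outage on a given list. Madavan, Dahlin, Bose and Tong [1] attach a conditional value at risk (CVaR) cost to these responses. They show that prices with contingency components are revenue adequate, and they solve the problem by Benders' decomposition. Their study concentrates on single-line failures, and they identify scenario screening as central to extending the design.

Screening is hardest where risk aversion matters most. When lines fail independently there are exponentially many scenarios. As $\alpha$ approaches one, the objective depends only on a rare set of severe outages. That set changes with the dispatch, and testing membership requires a linear program. Severity need not even be monotone in the failed set, since removing a line can relieve congestion. We ask when an SO can optimize and price against *all* outage sets without enumerating them or waiting for a simulation to produce the rare ones.

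Earlier work addresses parts of this question. Interdiction methods search for one damaging outage through mixed-integer optimization [4], [5]. Randomized search for multi-line contingencies performs well empirically [6]. Importance sampling has guarantees for a listed union of limit violations under Gaussian injections [7]. Polynomial-time approximation schemes for network reliability [8], [9] concern connectivity, without Kirchhoff's voltage law or redispatch. Sampling algorithms for two-stage and risk-averse programs [10]–[12] are much more general, but their cost in the risk-averse case grows polynomially with the inverse tail probability. Treewidth has been used to approximate deterministic power flow problems [13], and it is small relative to network size in transmission test systems [14]. We know of no earlier guarantee for meshed DC networks with corrective recourse that is polynomial in $\log(1/(1-\alpha))$.

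Our contributions are as follows. All accuracies are additive on the scale $U$.

- On networks of bounded treewidth, R-SCED with independent failures and penalized slack has a randomized polynomial-time approximation scheme, uniformly in $\alpha$ (Theorem 1).
- The scheme selects $O(\varepsilon^{-2})$ scenarios, regardless of $\alpha$ and the network size. The resulting prices are revenue adequate and need no lost opportunity cost (LOC) payments (Theorem 2).
- On the same networks, the probability of a large recourse cost can be estimated to relative accuracy, up to a tolerance in the cost threshold, however small that probability is (Theorem 3).
- Under standard complexity hypotheses, bounded treewidth is the exact boundary of tractability among minor-closed families. Moreover, the exponent $O(w)$ cannot be made $o(w)$, and the exponent of $1/(1-\alpha)$ on planar networks cannot be lowered (Theorem 4).

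The main idea is that every severe outage has a certificate consisting of nodal prices and a circulation. We show that such certificates can be checked along a tree decomposition with polynomially many states, even when line parameters span exponentially many scales. The severe outages then form a set that can be counted and sampled by the algorithms of [15], [16]. The passage from tree automata to circuits and probabilities comes from database theory [17], [18]. The outer loop is follow-the-regularized-leader [19], and related adaptive sampling for CVaR appears in [20].

Section II collects preliminaries. Section III formulates the problem and states the main result. Section IV selects and prices scenarios, and Section V shows how to sample them. Section VI gives the lower bounds. Proofs are in the Appendix.

**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $n,\ \ell,\ w$ | Number of buses, number of lines, treewidth |
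| $L$ | Bit length of the input, including $\alpha$ |
| $x$ | Nominal net injections and reserves |
| $F,\ Q(x,F)$ | Set of failed lines, optimal recourse cost |
| $V,\ D$ | Slack penalty, total capacity plus demand |
| $U=VD$ | Cost scale |

## II. Preliminaries

Consider a connected network with $n$ buses and $\ell\ge2$ lines. Parallel lines are allowed. Line $e=(i,j)$ has incidence vector $a_e=\mathbf 1_i-\mathbf 1_j$, susceptance $b_e>0$ and short-term emergency rating $f_e^{\sf SE}>0$. As in [1], $H$ maps injections to directed nominal flows, whose limits are $f\ge0$. All data are rational.

For a random cost $Z\in[0,U]$ and $\alpha\in[0,1)$, CVaR [3] is

$$
\mathrm{CVaR}_\alpha[Z]=\min_z\Big\{z+\frac{\mathbb E[Z-z]^+}{1-\alpha}\Big\}=\int_0^U\min\Big\{1,\frac{\mathbb P(Z>s)}{1-\alpha}\Big\}\,ds. \tag{1}
$$

We use treewidth through *branch decompositions*. Such a decomposition is a rooted binary tree whose leaves are the lines. Let $E_\nu$ be the lines below node $\nu$. For an internal node, the *boundary* $W_\nu$ consists of the buses that meet both a line in $E_\nu$ and a line outside it. For a leaf, we let $W_\nu$ be the two ends of the line. If the treewidth is $w$, a decomposition with all $|W_\nu|\le\bar w=O(w)$ can be found in time $2^{O(w)}\mathrm{poly}(\ell)$ [21].

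A *DNNF circuit* is an AND/OR circuit over literals and constants in which the inputs of each AND gate involve disjoint sets of variables.

**Fact 1** ([16, Theorem 2 and Corollary 2]). *Given a DNNF circuit and $\xi>0$, one can estimate its number of satisfying assignments within a factor $1\pm\xi$ with probability at least $1-\xi$. If the circuit is satisfiable, one can also sample these assignments within total variation distance $\xi$ of uniform. Both tasks take time polynomial in the circuit size and $1/\xi$.*

Fact 1 extends to independent variables whose probabilities are finite binary fractions. Replace each literal by the read-once decision diagram that compares a block of fair bits with the variable's probability. The resulting circuit is again a DNNF.

## III. Formulating R-SCED over All Outage Sets

Bus $i$ has demand $d_i\ge0$ and generation limits $0\le\underline g_i\le\overline g_i$. Its decision $x_i=(g_i-d_i,\underline r_i,\overline r_i)$ lies in the set $X_i$ defined by

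$$
\underline r_i,\overline r_i\ge0,\qquad g_i-\underline r_i\ge\underline g_i,\qquad g_i+\overline r_i\le\overline g_i .
$$

Procurement costs $C(x)=c^\top g+\underline c_r^\top\underline r+\overline c_r^\top\overline r$, with nonnegative coefficients. Let $\mathcal X$, assumed nonempty, be the set of $x\in\prod_iX_i$ that satisfy

$$
\mathbf 1^\top(g-d)=0,\qquad H(g-d)\le f. \tag{2}
$$

Line $e$ fails with probability $p_e$, a finite binary fraction, independently of the others. When the set $F$ fails, the recourse cost is

$$
\begin{aligned}
Q(x,F)=\min\ & v^\top\delta d+V\|s\|_1\\
\text{s.t. }\ & g-d+\delta g+\delta d+s=\textstyle\sum_{e\notin F}\phi_ea_e,\\
&\phi_e=b_ea_e^\top\theta,\quad|\phi_e|\le f^{\sf SE}_e\qquad(e\notin F),\\
&-\underline r\le\delta g\le\overline r,\quad 0\le\delta d\le\Delta .
\end{aligned} \tag{3}
$$

Here $0\le\Delta\le d$ limits load shed, $v_i\in[0,V]$ is the value of lost load, and $s$ is a nodal slack with penalty $V>0$. The R-SCED problem is

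$$
J^\star=\min_{x\in\mathcal X}J(x),\qquad J(x):=C(x)+\mathrm{CVaR}_\alpha[Q(x,F)]. \tag{4}
$$

Put $D_i=\overline g_i+d_i$, $D=\sum_iD_i>0$ and $U=VD$. Each $Q(\cdot,F)$ is convex and vanishes at $x=0$. It is $V$-Lipschitz in $\|\cdot\|_1$, because slack can absorb any change in $x$. Taking zero flows shows that $0\le Q\le U$ on $\mathcal X$.

An algorithm *solves R-SCED to accuracy $\varepsilon\in(0,1)$* if it returns $x\in\mathcal X$ such that $J(x)\le J^\star+\varepsilon U$ with probability at least $3/4$.

**Theorem 1.** *Algorithm 1 below solves (4) to accuracy $\varepsilon$ with a list of fewer than $\lceil24/\varepsilon\rceil^2$ scenarios. It can be implemented in time*

1. *$(\ell/\varepsilon)^{O(w)}\,\mathrm{poly}(L)$ on networks of treewidth $w$;*
2. *$(1-\alpha)^{-1}\,\mathrm{poly}(L,1/\varepsilon)$ on all networks.*

Part 1 is the main result. In it, the risk level, failure probabilities, susceptances and ratings enter only through their bit lengths. Part 2 uses ordinary Monte Carlo and serves as the benchmark for Section VI. If all $c_i\ge c_{\min}>0$, then $J^\star\ge c_{\min}\mathbf 1^\top d$, so dividing $\varepsilon$ by the ratio $U/(c_{\min}\mathbf 1^\top d)$ gives a relative guarantee.

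### A. Relation to existing formulations

Besides including all outage sets, (4) differs from the formulation in [1] in two ways. First, nodal slack is part of the model, because multi-line outages can island the network. Penalized slack is also used in the computations of [1].

Second, we omit the drastic-action limits that apply before redispatch, since an island may have no balanced flow at that time. These limits can be included in penalized form. Add to $Q$ a second copy of (3) with the drastic-action ratings and $\delta g=\delta d=0$. Theorems 1–3 then hold with $V$ and $U$ doubled, by using pairs of labels in Appendix C.

## IV. Selecting and Pricing Scenarios

Scenario selection reduces to drawing one outage from the worst $1-\alpha$ fraction at a given dispatch.

**Definition 1.** An *$\eta$-tail sampler* takes $x\in\mathcal X$ and returns a random outage set $\widetilde F$ such that

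$$
\mathbb E\,Q(x,\widetilde F)\ge\mathrm{CVaR}_\alpha[Q(x,F)]-\eta U, \tag{5}
$$

$$
\mathbb E\,Q(x',\widetilde F)\le\mathrm{CVaR}_\alpha[Q(x',F)]+\eta U\qquad\forall x'\in\mathcal X. \tag{6}
$$

Define the regularizer $R(x)=\sum_{i:D_i>0}\|x_i\|_2^2/D_i$.

> **Algorithm 1.** Set $m=\lceil24/\varepsilon\rceil$ and $\eta=\varepsilon/16$. Draw $\tau$ uniformly from $\{1,\dots,m^2\}$. For $t=1,\dots,\tau$:
>
> 1. Let $x^t$ minimize over $\mathcal X$ the function
> $$C(x)+\frac1t\sum_{k<t}Q(x,F_k)+\frac{mV}{t}R(x). \tag{7}$$
> 2. Draw $F_t$ from an $\eta$-tail sampler at $x^t$.
>
> Return $x^\tau$ and the list $F_1,\dots,F_{\tau-1}$.

**Proposition 1.** *The output satisfies $\mathbb E\,J(x^\tau)\le J^\star+\varepsilon U/4$.*

With the recourse variables written out, (7) is a convex quadratic program. We price its final instance. Let $\lambda,\mu$ be the multipliers of (2). For scenario $k$, let $\pi_k$ be the multipliers of the nodal balance equations, signed as marginal costs of demand. Let $\underline\rho_k,\overline\rho_k\ge0$ be those of the two reserve bounds. Finally, put $\kappa_i=2mV/(\tau D_i)$, with $\kappa_i=0$ if $D_i=0$.

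**Definition 2.** The energy and reserve prices at bus $i$ are

$$
\pi_i^{\sf S}=\lambda-(H^\top\mu)_i+\sum_{k<\tau}\pi_{k,i}-\kappa_i(g_i-d_i),
$$

$$
\underline\rho_i=\sum_{k<\tau}\underline\rho_{k,i}-\kappa_i\underline r_i,\qquad\overline\rho_i=\sum_{k<\tau}\overline\rho_{k,i}-\kappa_i\overline r_i,
$$

evaluated at $x^\tau$. Demand pays $\pi^{\sf S}_id_i$, and the generator receives $\pi_i^{\sf S}g_i+\underline\rho_i\underline r_i+\overline\rho_i\overline r_i$.

The energy price is the S-LMP of [1] for the selected list, plus a term from the regularizer. All payments are made ex ante.

**Theorem 2.** *For every outcome of Algorithm 1, $x_i^\tau$ maximizes generator $i$'s joint energy and reserve profit over $X_i$ at these prices. The SO's merchandising surplus is nonnegative.*

Screening error therefore affects the cost $J$ but neither market property. A generator may always offer zero reserves, so it earns at least its best energy-only profit and needs no separate LOC payment.

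## V. Sampling the Tail via Dual Certificates

A dynamic program for the primal problem (3) would have to remember a convex function of each subnetwork's boundary angles and injections. That function depends on all the failures inside the subnetwork. We work with the dual instead. Assign multipliers $\pi$ to nodal balance and $y_e$ to $a_e^\top\theta=\phi_e/b_e$. Linear programming duality gives

$$
\begin{aligned}
Q(x,F)=\max\ &\sum_ih_i(\pi_i)-\sum_{e\notin F}\big|f_e^{\sf SE}a_e^\top\pi-y_e/\sigma_e\big|\\
\text{s.t. }\ &\|\pi\|_\infty\le V,\qquad\textstyle\sum_{e\notin F}y_ea_e=0,
\end{aligned} \tag{8}
$$

where $\sigma_e=b_e/f_e^{\sf SE}$ and

$$
h_i(\pi_i)=(d_i-g_i)\pi_i-\overline r_i[\pi_i]^+-\underline r_i[-\pi_i]^+-\Delta_i[\pi_i-v_i]^+ .
$$

An outage is thus severe exactly when *some* price vector and circulation have a large objective value. Prices can be rounded to a grid. The difficulty is the circulation, since $y_e$ lives at scale $\sigma_e$ and no common grid of polynomial size suits all lines. We record boundary imbalances at the scales of the bottleneck paths that survive the outage.

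**Proposition 2.** *Given $x\in\mathcal X$ and $\xi\in(0,1)$, there is a function $\widetilde Q$, with values in a grid of $\mathrm{poly}(\ell/\xi)$ levels in $[0,U]$, such that*

$$|\widetilde Q(F)-Q(x,F)|\le\xi U\quad\text{for every }F.$$

*DNNF circuits in the failure indicators for all the sets $\{\widetilde Q\ge q\}$ can be built in time $(\ell/\xi)^{O(w)}$ times a polynomial in the bit length of the instance and $x$.*

One outage may have many certificates, so counting certificates would not give its probability. Fact 1 counts the outages themselves.

**Proposition 3.** *An $\eta$-tail sampler can be implemented in time $(\ell/\eta)^{O(w)}$, or in time $(1-\alpha)^{-1}\mathrm{poly}(1/\eta)$. Both bounds are up to a factor polynomial in the bit length of the instance and $x$.*

The circuits also assess the reliability of a fixed dispatch.

**Theorem 3.** *Let $x\in\mathcal X$, a threshold $q$ and an integer $k\ge0$ be part of the input. In time $(\ell/\varepsilon)^{O(w)}\mathrm{poly}(L)$, one can compute:*

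1. *a number $\widehat P$ that, with probability at least $3/4$, satisfies*
$$(1-\varepsilon)\,\mathbb P\big(Q(x,F)\ge q+\varepsilon U\big)\le\widehat P\le(1+\varepsilon)\,\mathbb P\big(Q(x,F)\ge q\big);$$
2. *deterministically, a set of at most $k$ lines whose outage cost is within $\varepsilon U$ of the worst such set.*

## VI. The Limits of Screening

We use the randomized forms of two standard hypotheses [23]. The exponential time hypothesis (ETH) says that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm. The strong hypothesis (SETH) implies that CNF-SAT has no algorithm with running time $2^{(1-\delta)N}$ times a polynomial in the formula length, for any $\delta>0$.

**Theorem 4.** *Consider randomized algorithms that solve (4) to accuracy $\varepsilon$.*

1. *Restrict to planar networks with unit susceptances and $p_e\in\{0,1/2\}$. No algorithm runs in time $\mathrm{poly}(L,1/\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under SETH, none runs in time $(1-\alpha)^{-(1-\delta)}\mathrm{poly}(L,1/\varepsilon)$ for any $\delta>0$.*
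2. *Under ETH, no algorithm for general networks runs in time $(L/\varepsilon)^{o(w)}$.*

A minor-closed family of unbounded treewidth contains every planar graph [21]. Theorems 1 and 4 therefore give the following dichotomy.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\mathcal G$ be a minor-closed family of graphs. Problem (4), on networks whose underlying simple graph is in $\mathcal G$, can be solved to accuracy $\varepsilon$ in time $\mathrm{poly}(L,1/\varepsilon)$ if and only if $\mathcal G$ has bounded treewidth.*

For an explicit scenario list, [1] observes that risk aversion does not change the computational class of the problem. With independent failures it does. Approximating the risk-neutral problem takes polynomial time on every network, while approximating the highly risk-averse problem is NP-hard on planar ones.

## VII. Conclusion

On DC networks of bounded treewidth, an SO can approximately optimize against every combination of independent line failures, at any risk level, in polynomial time. It can settle the result on a short scenario list without deficit or side payments. Under the stated hypotheses, this guarantee extends to no minor-closed family of unbounded treewidth.

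These are complexity results. The exponents in our algorithm are too large for direct use on transmission systems, and the hard instances are artificial and use inverse-polynomial accuracy. Two questions remain open: whether dual certificates lead to a practical sampler, and whether planar networks are tractable for each fixed $\varepsilon$.

## Appendix

### A. Proof of Proposition 1

For the analysis, run the loop to $T=m^2$. On $X_i$ we have $\|x_i\|_2^2\le2D_i^2$, so $0\le R\le2D$ on $\mathcal X$. By Cauchy–Schwarz,

$$R(x-x')\ge\|x-x'\|_1^2/(3D)\qquad\text{for }x,x'\in\mathcal X.$$

Define

$$\Psi_t=tC+\sum_{k\le t}Q(\cdot,F_k)+mVR,\qquad\Phi_t=\Psi_{t-1}+C .$$

The point $x^t$ minimizes $\Phi_t$ over $\mathcal X$, and $\Phi_t-mVR$ is convex. Hence $\Phi_t(x)\ge\Phi_t(x^t)+mVR(x-x^t)$ on $\mathcal X$. With $u=\|x-x^t\|_1$, the Lipschitz bound on $Q$ gives

$$
\begin{aligned}
\Psi_t(x)&\ge\Phi_t(x^t)+Q(x^t,F_t)+\frac{mVu^2}{3D}-Vu\\
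&\ge\min_{\mathcal X}\Psi_{t-1}+C(x^t)+Q(x^t,F_t)-\frac{3U}{4m}.
\end{aligned}
$$

Minimize over $x$, sum over $t$, and use $\Psi_0\ge0$. For an optimizer $x^\star$ of (4), this yields

$$
\sum_{t=1}^T\big[C(x^t)+Q(x^t,F_t)\big]\le\sum_{t=1}^T\big[C(x^\star)+Q(x^\star,F_t)\big]+2mU+\frac{3mU}{4}.
$$

Take expectations. Conditionally on $F_1,\dots,F_{t-1}$, apply (5) on the left and (6) on the right. Dividing by $T$ gives

$$\mathbb EJ(x^\tau)\le J^\star+2\eta U+3U/m\le J^\star+\varepsilon U/4.\qquad\blacksquare$$

### B. Proof of Theorem 2

Let $G(x)$ be the sum of the last two terms of (7) at $t=\tau$. Set $G=+\infty$ where (2) fails or a reserve is negative. Then $G$ is convex, $G\ge0$ and $G(0)=0$.

Put $\zeta=-(\pi^{\sf S},\underline\rho,\overline\rho)$. The KKT conditions hold because all constraints are linear. They show that $-(\pi_k,\underline\rho_k,\overline\rho_k)$ is a subgradient of $Q(\cdot,F_k)/\tau$ at $x^\tau$, and that $(H^\top\mu-\lambda\mathbf 1,0,0)$ is normal to the set (2) there. The terms in $\kappa$ form the gradient of $mVR/\tau$. Thus $\zeta\in\partial G(x^\tau)$.

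Stationarity in $x$ says that $x^\tau$ minimizes $C(x)+\zeta^\top x$ over $\prod_iX_i$. This problem separates by bus. Up to a constant, its $i$th term is the negative of generator $i$'s profit, which proves the first claim. The merchandising surplus is

$$
(\pi^{\sf S})^\top(d-g)-\underline\rho^\top\underline r-\overline\rho^\top\overline r=\zeta^\top x^\tau\ge G(x^\tau)-G(0)\ge0.\qquad\blacksquare
$$

### C. Proof of Proposition 2

**Normalization.** Choose units so that $V=D=1$. An optimal solution of (3) has $\|s\|_1\le1$, so its net injections have $\ell_1$-norm at most 2. DC flows are acyclic, so $|\phi_e|\le1$ on every line. We may therefore replace each $f_e^{\sf SE}$ by $\min\{f_e^{\sf SE},1\}$ without changing $Q$. Define $\sigma_e$ after this replacement.

Each $h_i$ is $D_i$-Lipschitz and vanishes at zero, so $\sum_i|h_i(\pi_i)|\le1$. Since $Q\ge0$, every line term in an optimal solution of (8) is at most 1. Writing $u_e=y_e/\sigma_e$, an optimal solution thus satisfies

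$$|u_e|\le3. \tag{9}$$

Assign each bus to one incident line. The objective of (8) is then $\sum_e\omega_e$, where

$$
\omega_e=\sum_{i\text{ assigned to }e}h_i(\pi_i)-\mathbb 1[e\notin F]\,\big|f_e^{\sf SE}a_e^\top\pi-u_e\big|.
$$

Under (9), $|\omega_e|\le6$. Fix a branch decomposition, and set $\delta=1/\lceil6\bar w^2\ell^2/\xi\rceil$.

**Bottlenecks.** For distinct $i,j\in W_\nu$, let $\beta_\nu(i,j)$ be the maximum, over $i$–$j$ paths in $E_\nu\setminus F$, of the smallest $\sigma_e$ on the path. Let it be zero if there is no path.

For any such function $\beta$, fix a maximum-weight spanning forest $T(\beta)$ on the pairs with $\beta>0$. Since $\beta(i,j)\ge\min\{\beta(i,k),\beta(k,j)\}$, each nonzero value of $\beta$ is the smallest weight on the corresponding forest path. We may therefore describe bottleneck functions by forests with weights in $\{\sigma_e\}$. There are at most $(\bar w^2\ell+1)^{\bar w}$ of them.

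Suppose $\nu$ has children $1$ and $2$, and put $W'=W_1\cup W_2\supseteq W_\nu$. Every path in $E_\nu$ between buses of $W'$ splits into subpaths, each lying in one child and ending in that child's boundary. The bottleneck function $\beta'$ of $E_\nu\setminus F$ on $W'$ is therefore determined by $\beta_1$ and $\beta_2$, through max–min closure.

**Labels.** A label at $\nu$ is a tuple $(\pi,\beta,z,\omega)$ consisting of:

- prices $\pi\in(\delta\mathbb Z\cap[-1,1])^{W_\nu}$;
- a bottleneck function $\beta$ on $W_\nu$;
- an imbalance $z=\sum_{ij\in T(\beta)}m_{ij}\,\delta\,\beta(i,j)(\mathbf 1_i-\mathbf 1_j)$, with integers $|m_{ij}|\le3\ell/\delta$;
- a value $\omega\in\delta\mathbb Z\cap[-6\ell,6\ell]$.

Each node has $(\ell/\xi)^{O(w)}$ labels. The root has empty boundary, so $z=0$ there.

A labeling of the tree is *valid for $F$* if it obeys two rules.

*Leaf rule.* If $e\in F$, then $\beta=0$ and $z=0$. Otherwise $\beta=\sigma_e$ and $z=\sigma_eu_ea_e$ for some $u_e\in\delta\mathbb Z\cap[-3,3]$. In both cases, $\omega$ is $\omega_e$ rounded down to $\delta\mathbb Z$.

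*Merge rule.* The prices of a node and its two children agree on common buses. The node's $\beta$ is the restriction of $\beta'$, and $\omega=\omega_1+\omega_2$. Finally,

$$
z_1+z_2-z=\sum_{\{i,j\}\subseteq W'}\chi_{ij}(\mathbf 1_i-\mathbf 1_j)\quad\text{for some }|\chi_{ij}|\le3\delta\beta'(i,j). \tag{10}
$$

The merge rule involves only the three labels and is checked by a small linear program. By induction, every $\beta$ in a valid labeling is the true bottleneck function.

**Valid labelings do not overstate the cost by more than $\xi$.** The prices in a valid labeling combine into one vector $\pi$. Put $y_e=\sigma_eu_e$. Telescoping over the tree gives

$$\sum_{e\notin F}y_ea_e=\sum_{\nu\text{ internal}}(z_1+z_2-z).$$

By (10), the right side is a sum of at most $2\bar w^2\ell$ terms $\chi_{ij}(\mathbf 1_i-\mathbf 1_j)$. Cancel each nonzero term by a flow along a surviving path on which all $\sigma_e\ge\beta'(i,j)$. Each cancellation changes each $u_e$ by at most $3\delta$.

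The result is an exact circulation. Its objective in (8) is at least the root value minus $6\bar w^2\ell^2\delta$. The root value is therefore at most $Q(x,F)+\xi$.

**Some valid labeling nearly attains the cost.** Let $(\pi^*,y^*)$ be optimal in (8), and put $z_\nu^*=\sum_{e\in E_\nu\setminus F}y^*_ea_e$. This vector is supported on $W_\nu$, because $y^*$ is a circulation. It sums to zero on each component of $E_\nu\setminus F$, and hence on each tree of $T(\beta_\nu)$. Consequently,

$$z^*_\nu=\sum_{ij\in T(\beta_\nu)}z^*_\nu(S_{ij})\,(\mathbf 1_i-\mathbf 1_j),$$

where $S_{ij}$ is the component of $i$ after deleting $ij$ from the forest, and $z(S)=\sum_{k\in S}z_k$.

Let $\overline S$ be the set of buses reachable from $S_{ij}$ through lines of $E_\nu\setminus F$ with $\sigma_e>\beta_\nu(i,j)$. Maximality of the forest gives $\overline S\cap W_\nu=S_{ij}$. Every line of $E_\nu\setminus F$ leaving $\overline S$ has $\sigma_e\le\beta_\nu(i,j)$. By (9),

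$$|z_\nu^*(S_{ij})|=|z^*_\nu(\overline S)|\le3\ell\,\beta_\nu(i,j).$$

Round each coefficient toward zero to a multiple of $\delta\beta_\nu(i,j)$. This gives an admissible imbalance $z_\nu$. At a leaf, it amounts to rounding $u_e^*$ to $\delta\mathbb Z$.

At an internal node, $z_1^*+z_2^*=z_\nu^*$. Each of the three rounding errors has coefficients at most $\delta\beta'(i,j)$, so (10) holds. Round $\pi^*$ toward zero to $\delta\mathbb Z$, and fill in the values by the two rules. The labeling is valid. Rounding loses at most $\delta$ in the bus terms, $3\ell\delta$ in the line terms and $\ell\delta$ in the leaf values. The root value is thus at least $Q(x,F)-5\ell\delta\ge Q(x,F)-\xi$.

**The circuit.** Define $\widetilde Q(F)$ as the largest root value of a labeling valid for $F$, clipped to $[0,1]$. We have shown that $|\widetilde Q-Q|\le\xi$.

Create one gate for each node and label. At a leaf, the gate is "$e$ fails", "$e$ survives" or false, as the leaf rule dictates. At an internal node, it is the OR, over pairs of child labels that obey the merge rule, of the AND of their gates. The children involve disjoint lines, so the circuit is a DNNF.

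For $0<q\le1$, the set $\{\widetilde Q\ge q\}$ is the OR of the root gates with $\omega\ge q$. Other thresholds give constant circuits. Enumerating triples of labels takes the stated time. $\blacksquare$

### D. Proofs of Proposition 3 and Theorems 1 and 3

Write $\gamma=1-\alpha$, and let $\widetilde{\mathbb P}$ denote the law of the sampler's output.

**The treewidth sampler.** Apply Proposition 2 with $\xi=\eta/4$. Let $A_0\supseteq A_1\supseteq\dots\supseteq A_r=\emptyset$ be the superlevel sets of $\widetilde Q$, where $A_0$ contains all outages. By Fact 1, compute estimates $\widehat P_j\in(1\pm\xi)\mathbb P(A_j)$, with $\widehat P_0=1$ and $\widehat P_r=0$. Choose $j$ and $\vartheta\in(0,1]$ such that

$$\widehat P_{j+1}<\gamma\le\widehat P_j,\qquad\vartheta\widehat P_j+(1-\vartheta)\widehat P_{j+1}=\gamma .$$

With probability $\vartheta\widehat P_j/\gamma$, sample from $\mathbb P(\cdot\mid A_j)$. Otherwise sample from $\mathbb P(\cdot\mid A_{j+1})$.

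Suppose first that the estimates are accurate and the conditional sampling is exact. The output is then supported on $A_j$. Its density with respect to $\mathbb P$ is at most $(1+\xi)/\gamma$ everywhere, and at least $(1-\xi)/\gamma$ on $A_{j+1}$. Hence, for every event $A$ and every $i$,

$$
\widetilde{\mathbb P}(A)\le(1+\xi)\min\{1,\mathbb P(A)/\gamma\},\qquad\widetilde{\mathbb P}(A_i)\ge(1-\xi)\min\{1,\mathbb P(A_i)/\gamma\}.
$$

By (1), the first inequality gives (6) with error $\xi U$. The second gives (5) for $\widetilde Q$ with error $\xi U$, and hence for $Q$ with error $3\xi U$.

Run the routines of Fact 1 so that their failure probabilities and total variation error sum to at most $\xi$. This adds at most $\xi U$ to both errors.

**The Monte Carlo sampler.** This is the standard batch estimator (cf. [12]). Let $M=\lceil4/\eta^2\rceil$. Draw $N=\lfloor M/\gamma\rfloor$ independent outages, solve (3) for each, and return a uniform choice among the $M$ costliest. For every event $A$, we have $\widetilde{\mathbb P}(A)\le N\mathbb P(A)/M\le\mathbb P(A)/\gamma$. This gives (6).

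For $A=\{Q(x,F)>s\}$, we have $\widetilde{\mathbb P}(A)=\mathbb E\min\{1,B/M\}$, where $B$ is binomial with parameters $N$ and $\mathbb P(A)$. Put $a=\mathbb EB/M$. If $a\le1$, then $\mathrm{Var}(B/M)\le1/M$, so $\widetilde{\mathbb P}(A)\ge a-M^{-1/2}$. If $a>1$, monotonicity in $\mathbb P(A)$ gives $\widetilde{\mathbb P}(A)\ge1-M^{-1/2}$. Since $a\ge(1-1/M)\mathbb P(A)/\gamma$,

$$\widetilde{\mathbb P}(A)\ge\min\{1,\mathbb P(A)/\gamma\}-2M^{-1/2}.$$

Integrating over $s$ gives (5). This proves Proposition 3.

**Theorem 1.** Proposition 1 and Markov's inequality give the accuracy. Each program (7) has bit length $\mathrm{poly}(L,1/\varepsilon)$ and can be solved exactly in polynomial time [22]. Only outage sets pass between iterations, so bit lengths do not compound. Proposition 3 gives the two running times.

**Theorem 3.** Apply Proposition 2 with $\xi=\varepsilon/2$. The event $\{\widetilde Q\ge q+\varepsilon U/2\}$ lies between the two events in part 1, and Fact 1 estimates its probability.

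For part 2, give failure literals weight one and survival literals weight zero. Evaluate AND as a sum and OR as a minimum. On a DNNF, this computes the fewest failures in a satisfying assignment. Take the highest level at which this number is at most $k$, and trace back an assignment. It maximizes $\widetilde Q$ over $|F|\le k$, and so maximizes $Q$ to within $2\xi U$. $\blacksquare$

### E. Proof of Theorem 4

Let $\psi$ be a CNF formula with $N$ variables and $M$ clauses. We may assume that the all-zero assignment does not satisfy it.

An *encoding of size $K\ge2$* is a system of at most $K$ rows $\sum_j\alpha_ju_j\in I$ in at most $K$ real variables. The coefficients $\alpha_j$ and the endpoints of the intervals $I$ are integers in $[-K,K]$. The variables include inputs $u_1,\dots,u_N$ and one variable $t_c$ for each clause $c$. We require two properties.

- **(E1)** Take any Boolean input and any $t\in\{0,1\}^M$ that equals one on the satisfied clauses. The remaining variables can be chosen in $[-K,K]$ so that all rows hold.
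- **(E2)** If the inputs are within $\zeta$ of a satisfying assignment and all rows hold within $\zeta$, then $t_c\ge1-K\zeta$ for every $c$.

**From an encoding to a network.** For each input, add a variable $s_i$, the row $s_i-u_i=1$, and the *switch row* $2s_i=2$. Add the *final row* $\sum_ct_c\in[M-1,M]$. Make all coefficients positive by introducing, for each variable $u$, a negated copy $u'$ with the row $u+u'=0$.

Let $S$ be a large integer, chosen below. A *wire* is a line with unit susceptance and unit rating. A *flexible bus* has demand $K^{O(1)}S$ and a free generator ranging from zero to twice that demand, large enough to balance the flows below. Nominal and emergency ratings coincide. Build the network as follows.

- Create a flexible ground bus $o$ and a flexible bus for each variable.
- Create a bus for each row and join it to $o$ by a wire. Join it to each of its variables $j$ by a line of susceptance $\alpha_j$ and rating $K^2S$.
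- In a switch row, use two parallel lines of unit susceptance, one of which fails with probability $1/2$. No other line fails.
- Give each non-final row bus demand $KS$ and a free generator with range $S(K+I)$. Its net injection then ranges over $SI$.
- Give the final row bus no demand and a generator with range $[(M-1)S,MS]$. Its energy and upward reserve cost one per unit. All other reserves are free.

Thus $C(x)=g+\overline r$ at the final bus. Set $\Delta=d$, $v_i=V=2MS$, $1-\alpha=2^{-N}$ and $\varepsilon=S/(4U)$.

A failure turns the switch row into $s_i=2$, so outage sets correspond to assignments. Given a solution of the rows, put $\theta_j=-Su_j$ at variable buses and $\theta=0$ elsewhere. Wires then carry nothing, all ratings hold, and each row bus injects $S\sum_j\alpha_ju_j$.

Use (E1) at the all-zero assignment, with exactly one $t_c=0$, to obtain a nominal dispatch. Let every free generator hold full reserves. If $\psi$ is unsatisfiable, every assignment admits a solution with exactly one $t_c=0$. All recourse is then free, and $J^\star\le(M-1)S$. In any case, buying $S$ units of reserve at the final bus makes all recourse free, so $J^\star\le MS$.

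Now let $F$ correspond to a satisfying assignment, and suppose $Q(x,F)\le V$. In an optimal recourse, load shed and absolute slack then total at most one. Put $u_j=(\theta_o-\theta_j)/S$. Each wire has flow and angle difference at most one. At every row bus, $S\sum_j\alpha_ju_j$ therefore differs from generation minus demand by at most $K^{O(1)}$, independently of $S$.

It follows that the original rows hold, and the inputs match the assignment, within $K^{O(1)}/S$. By (E2), the final generator produces at least $MS-K^{O(1)}$. Choose $S=K^{O(1)}$ so that this exceeds $(M-\frac12)S$. Then $C(x)>(M-\frac12)S$.

This outage has probability $1-\alpha$. So if $\psi$ is satisfiable, any $x$ with $C(x)\le(M-\frac12)S$ has $J(x)\ge V>J^\star+S/4$. If $\psi$ is unsatisfiable, any $x$ within $S/4$ of the optimum has $C(x)\le(M-\frac34)S$. An $\varepsilon$-accurate dispatch therefore decides satisfiability. Both $L$ and $1/\varepsilon$ are $K^{O(1)}$.

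**Part 1.** Use the row $t_c-u_i\in[0,1]$ when $u_i$ occurs positively in $c$, and $t_c+u_i\in[1,2]$ when it occurs negatively. Properties (E1) and (E2) hold with $K=O(NM)$. All lines have unit susceptance.

To make the network planar, draw it with straight edges in general position, treating each parallel pair as one edge. Subdivide every row–variable edge by a flexible bus close to the row bus, and make the part toward the variable a wire. Only wires now cross.

Replace each crossing by an additive form of the standard crossover [24]. Put flexible buses $a,b,a',b'$ on the four wire ends in cyclic order, and a flexible bus $z$ at the center. In each of the sectors $(a,b)$, $(b,a')$ and $(b',a)$, put a bus with no generation or demand. Join it to $z$ by a wire, and to its two neighbors by lines of unit susceptance and rating $K^2S$. The result is planar.

The exact solutions above extend. Set $\theta_{a'}=\theta_a$ and $\theta_{b'}=\theta_b$, and give the four inner buses the angle $(\theta_a+\theta_b)/2$.

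Conversely, suppose total absolute slack is at most one. Balance at the sector buses puts each of

$$\theta_a+\theta_b,\qquad\theta_b+\theta_{a'},\qquad\theta_{b'}+\theta_a$$

within 4 of $2\theta_z$. Thus $|\theta_a-\theta_{a'}|\le8$ and $|\theta_b-\theta_{b'}|\le8$. The ends of each original wire differ in angle by at most $K^{O(1)}$, so the preceding analysis applies.

A $\mathrm{poly}(L,1/\varepsilon)$ algorithm would therefore put SAT in BPP. The second running time in part 1 would solve CNF-SAT in time $2^{(1-\delta)N}\mathrm{poly}(N,M)$.

**Part 2.** Take a 3-CNF formula with $N=k^2$ and $M=O(N^3)$. Split the inputs into $k$ blocks of $k$ bits. For each block, with bits $u_0,\dots,u_{k-1}$, introduce variables $z$, $y$ and $q_{ij}$, with rows

$$
z=\sum_i2^iu_i,\qquad q_{ij}\le u_i,\qquad q_{ij}\le u_j,\qquad y=\sum_{i,j}2^{i+j}q_{ij}.
$$

For each clause $c$ and each block value $a\in\{0,\dots,2^k-1\}$ that satisfies $c$, add the row

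$$t_c+y-2az\ge1-a^2.$$

Give one-sided rows a second endpoint of sufficiently large magnitude $2^{O(k)}$.

Setting $q_{ij}=u_iu_j$ turns the last row into $t_c+(z-a)^2\ge1$, which gives (E1). For (E2), choose a block whose value $a$ in the satisfying assignment satisfies $c$. The approximate rows give $z\ge a-2^k\zeta$ and $y\le a^2+2\cdot4^k\zeta$. Hence $t_c\ge1-5\cdot4^k\zeta$. The system is therefore an encoding of size $K=2^{O(k)}$.

It remains to bound the treewidth. Delete the ground bus and the final row bus. For each block, also delete $z$, $y$, their negations, and the rows defining these four variables. This removes $O(k)$ buses. What remains is one tree per clause and one part per block. Each block part falls into components of constant size once its $2k$ inputs and negated inputs are deleted. Hence $w=O(k)$.

A running time of $(L/\varepsilon)^{o(w)}$ would thus decide 3-SAT in time $2^{o(k^2)}=2^{o(N)}$, contradicting ETH. $\blacksquare$
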